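# Stochastic Flow Models with Arbitrarily Small Delays Can Be Chaotic: Lower Bounds for Gradient Estimation in Two-Intersection Traffic Light Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Stochastic Flow Model with delays of Chen and Cassandras, in which a whole flow burst joins the downstream queue when its head reaches that queue. We take this contact to be exact and let a new burst start at once if the upstream light is still green. For two undersaturated fixed-time lights with a common cycle and nested red periods, we construct examples with constant flow rates that are chaotic for every sufficiently small delay. We then consider bounded, i.i.d. arrival cycles under regularity and density conditions, with the downstream departure rate at least the upstream one. The Infinitesimal Perturbation Analysis (IPA) estimator of the average queue cost gradient is unbiased, and for small delays its variance over $N$ cycles is governed by an explicit number $\mu$. The variance has order $1/N$ if $\mu<1$ and grows exponentially if $\mu>1$. No estimator that stays unbiased under all small cycle-dependent changes of the arrival law has smaller variance.

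## 1. INTRODUCTION

Stochastic Flow Models (SFMs) describe a queueing network by fluid contents that evolve between discrete events. Chen and Cassandras (2017) added transit delays to these models and applied them to Traffic Light Control (TLC). In their model, the output of one intersection travels as a flow burst until it meets the tail of the next queue, so the delay depends on the length of that queue. Blocking was included in Chen and Cassandras (2020). Larger networks, with bursts that join gradually, were treated by Y. Chen and Cassandras (2023, 2024).

These works tune the lights by Infinitesimal Perturbation Analysis (IPA), which estimates the gradient of an expected cost by the derivative of the sample cost (Cassandras et al. (2010)). IPA is attractive because its unbiasedness does not depend on the arrival distribution, and because a queue forgets its state derivative whenever it empties. One would like to complete the theory with a variance bound that is uniform in the horizon, at least for small delays. Results for *constant* delays suggest that this is possible. A stable fixed-time network with periodic inputs converges to a unique periodic orbit (Muralidharan et al. (2014), Hosseini and Savla (2017)), and it does so in finite time if it has no loops. Hosseini and Savla name state-dependent travel times as a direction for extension.

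The contribution of this paper is to show that the burst model admits neither such a variance bound nor such a convergence theorem in general. We work with two undersaturated lights with a common cycle and nested RED periods, under the joining conventions of Section 2 and the assumptions of Section 3.

$(i)$ An explicit condition on the delay-free trajectory implies chaos for all sufficiently small positive delays (Theorem 1). This happens although both queues empty in every cycle.

$(ii)$ For i.i.d. cycles satisfying a density condition, we find the threshold between decaying and exponentially growing IPA variance, together with the growth rate, in the limit of small delay (Theorem 2).

$(iii)$ This variance is a lower bound for every distribution-free unbiased estimator. If dependent arrival cycles are admitted, it also bounds the number of sample paths needed by biased estimators (Theorem 3).

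Chaos in switched flow systems was found by Chase et al. (1993), whose switches use state feedback. Our lights are open-loop, and the oscillation is small, as in the micro-chaos of Haller and Stépán (1996). It is well known that chaos can ruin pathwise gradients (Lea et al. (2000), Metz et al. (2021), Suh et al. (2022)). He (2026) derives exponential IPA variance from the hypothesis of non-cancelling stage gains larger than one. Here the gains are derived from the traffic model. They nearly cancel in the mean, which keeps the true gradient bounded. We know of no earlier variance threshold for SFMs with delays.

Section 2 specifies the model, and Section 3 reduces the TLC problem to a scalar recursion. In Section 4 we differentiate this recursion and prove the three theorems. Section 5 gives explicit examples, including one where IPA has the wrong sign about half of the time.

## 2. THE STOCHASTIC FLOW MODEL WITH DELAYS

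Queue 1 has content $x_1(t)$ and receives fluid at rate $\alpha(t)$. While its light is GREEN, it discharges at rate $h_1$ if it is non-empty and at rate $\alpha(t)<h_1$ otherwise. Its output accumulates in a flow burst of volume $x_{12}(t)$, whose head moves at speed $v$ along a road of length $L$. Queue 2, at the end of the road, has content $x_2(t)$ and discharges at rate $h$ while it is non-empty and its light is GREEN.

Contents are measured in units of road length. A burst whose head leaves at time $\sigma$ therefore joins queue 2 at the first $t>\sigma$ such that
$$v(t-\sigma)+x_2(t)=L. \tag{1}$$
At that time $x_{12}$ is added to $x_2$ and reset to zero. No fluid is in transit for longer than
$$\tau=L/v,$$
which we call the *delay*. We make $\tau$ small by increasing $v$ with $L$ fixed.

**Joining Conventions.** We fix two points in the model of Chen and Cassandras (2017).

First, they locate the solution of (1) by a sequence of trial events, up to a tolerance $\epsilon$. We use the exact solution.

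Second, queue 1 may still be discharging when $x_{12}$ is reset. The fluid that follows then forms a new burst, whose head leaves at that instant. This respects their reset rule and their assumption of one burst at a time. Their list of IPA updates has no entry for a burst started in this way. Throughout, the *IPA estimator* means the exact derivative of the sample cost, including such events.

## 3. TWO-INTERSECTION TRAFFIC LIGHT CONTROL WITH DELAYS

Both lights have cycle length $C$, and cycle $n$ is $[nC,(n+1)C)$. Measuring time from the start of a cycle, light 1 is RED on $[p,q)$ and light 2 is RED on $[0,\theta)$, where
$$0<p<q\le\theta<C.$$
The controllable parameter is $\theta$. In the notation of Chen and Cassandras (2017), $\theta_4=\theta$ and $\theta_2=C-\theta$. We make the following assumptions.

(**A1**) The rates satisfy $0<\underline\alpha\le\alpha(t)\le\bar\alpha<h_1\le h$. For some constant $\Lambda$, the rate $\alpha$ has at most $\Lambda$ jumps per cycle, has none in the last $1/\Lambda$ time units of a cycle, and is $\Lambda$-Lipschitz between jumps.

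(**A2**) The delay is short, the road is never full, and both lights are undersaturated:
$$h\tau<\underline\alpha p,\qquad \tau<q-p, \tag{2a}$$
$$\bar\alpha\tau+\min\{\bar\alpha\theta,\ \bar\alpha p+h_1(\theta-q)\}<L, \tag{2b}$$
$$\bar\alpha(C-p)<h_1(C-q-2\tau),\qquad \bar\alpha C<h(C-\theta-\tau). \tag{2c}$$

If these inequalities hold at $\tau=0$, they hold for all small $\tau$. They imply $v>h$.

For a given cycle, let $W=\int_0^p\alpha(t)\,dt$, let $\xi$ be the restriction of $\alpha$ to $[p,C)$, and let $a=\alpha(C^-)$. The stochastic results need one more assumption.

(**A3**) The arrival paths of different cycles are i.i.d. Given $\xi$, the volume $W$ has a density $\rho(\cdot\mid\xi)$ whose total variation on $\mathbb R$ is at most $\Lambda$.

For example, $\alpha$ may take independent uniform values on finitely many fixed slots of each cycle, one of which is $[0,p)$.

We write $O(\tau)$ for a quantity bounded in modulus by $\kappa\tau$ for all sufficiently small $\tau$. The constant $\kappa$ may change from line to line. It depends only on $\underline\alpha,\bar\alpha,\Lambda,h_1,h,L,p,q,\theta,C$, and never on the horizon or the sample path.

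**Cost Function.** Let $y=x_{12}+x_2$ and $R_n=y(nC)$. Initially $x_1=x_{12}=0$ and $x_2=R_0\in[0,\bar\alpha\tau]$, with $R_0$ deterministic and independent of $\theta$. For $T=NC$, define
$$F(\theta)=\frac1T\int_0^Ty(t)\,dt,\qquad H(\theta)=E[F(\theta)].$$
This is the part of the average queue cost, with unit weights, that the transit model affects.

**Gain of a Cycle.** For $t\ge q$, let $U(t)$ be the output of queue 1 over $[q,t]$, continued beyond $C$ with slope $a$. Set
$$\beta=\dot U,\qquad S(t)=h(t-\theta)^+,\qquad s=\dot S.$$
Without delay, the content of queue 2 would be $\bar x(t)=W+U(t)-S(t)$ from time $q$ until the first zero $e\in(\theta,C)$ of this function. Define
$$G=\int_q^e\frac{L\,dt}{(L-\bar x(t))^2},\qquad G^*=h\int_\theta^e\frac{L\,dt}{(L-\bar x(t))^2}. \tag{3}$$
We call $G$ the *gain*. Neither $G$ nor $G^*$ depends on $v$. Both are bounded above by (2b), and bounded away from zero because $e-\theta\ge\underline\alpha p/h$.

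The next lemma describes one cycle. We write $R=y(0)$, $R^+=y(C)$ and $X=R+W$. The times $\sigma_k$ refer to successive bursts, rather than to trial events for a single burst.

**Lemma 1.** Assume (A1)–(A2), and let a cycle start with $x_1=0$ and $R\in[0,\bar\alpha\tau]$. With $\sigma_0=q$, the joining times in $(q,C]$ are determined by
$$v(\sigma_k-\sigma_{k-1})+\max\{z_k,0\}=L,\qquad z_k=X+U(\sigma_{k-1})-S(\sigma_k). \tag{4}$$
There is an $m\ge1$ such that $z_1,\dots,z_m>0\ge z_{m+1}$, $\sigma_{m+1}<C$, and $\sigma_{k+1}=\sigma_k+\tau$ for $k\ge m$. For $k>m$ and $t\in[\sigma_k,\sigma_{k+1}]$ with $t\le C$,
$$y(t)=\max\{U(t)-U(\sigma_k),\ U(t)-U(\sigma_{k-1})-h(t-\sigma_k)\}. \tag{5}$$
The cycle ends with $x_1=0$ and $R^+\in[0,\bar\alpha\tau]$. For fixed $v$, and $\theta$ near its nominal value, $y(t)$ is Lipschitz in $(R,\theta)$, uniformly in $t$ and in the arrival path.

**Proof:** Since $p+\tau<q$, the whole volume $X$ is in queue 2 at time $q$. The function $X+U-S$ peaks at $\theta$, where it is below $L$ by (2b). The left side of (4) increases in $\sigma_k$ with slope at least $v-h$. Thus (4) has a unique solution, and $\sigma_k-\sigma_{k-1}$ lies between a fixed positive multiple of $\tau$ and $\tau$.

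Until queue 2 first empties, $z_k$ is its content just before $\sigma_k$, so (4) is (1). By (2a), $z_1\ge X-h\tau>0$. If $z_k>0$, then $h(\sigma_k-\theta)<\bar\alpha(\tau+\sigma_k)$, and (2c) gives $\sigma_k<C-\tau$. Hence $m$ exists and $\theta<\sigma_{m+1}=\sigma_m+\tau<C$.

Every burst has volume at most $h\tau$. From $\sigma_{m+1}$ on, each burst is therefore served by the time the next one arrives, $\tau$ time units later. This proves (5). It also agrees with (4), because this spacing gives $z_{k+1}\le z_k\le0$.

By (2c), queue 1 is empty on $[C-2\tau,C]$, so $\beta=\alpha$ there. Both terms of (5) are then at most $\bar\alpha\tau$ at $t=C$.

The inequalities (2) are strict, so this description persists under small changes of $\theta$. If $\theta$ falls slightly below $q$, queue 2 simply starts to drain before $q$, which $S$ records. By (4) and induction, each $\sigma_k$ is Lipschitz in $(X,\theta)$, and the number of joining times has a deterministic bound. The cumulative output of queue 2 at time $t\in[q,C]$ is
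$$\min\Big\{S(t),\ \min_{k\ge1}\big[X+U(\sigma_{k-1})+(S(t)-S(\sigma_k))^+\big]\Big\},$$
and before $q$ it is $S(t)$. The Lipschitz property follows. $\blacksquare$

## 4. INFINITESIMAL PERTURBATION ANALYSIS (IPA)

Emptying queue 2 does not erase a perturbation. While the queue is non-empty, a change in its content changes the spacing of the bursts. Each spacing changes by order $1/v$, but there are order $v$ bursts, so the accumulated time shift does not vanish with the delay. This shift survives the emptying of the queue. It becomes a change in content again when light 2 turns RED. We now compute the resulting amplification.

### 4.1 State and Event Time Derivatives

Let $j$ be the last index with $\sigma_j\le C$. For given $\xi$, call $X$ *regular* if the following three conditions hold:

- none of $\sigma_1,\dots,\sigma_j$ equals $\theta$, $C$ or a jump time of $\beta$;
- $z_{m+1}<0$;
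- the two terms of (5) differ at $t=C$.

**Lemma 2.** Assume (A1)–(A2). For each $\xi$, all but finitely many $X$ are regular. At a regular $X$,
$$M:=\frac{\partial R^+}{\partial R}=\zeta g,\qquad \frac{\partial R^+}{\partial\theta}=\zeta g^*. \tag{6}$$
Here $\zeta=\alpha(\sigma_j)$ if queue 2 is empty at time $C$, and $\zeta=\alpha(\sigma_{j-1})-h$ otherwise, while
$$g=\sum_{k=1}^m\frac{\pi_k}{v-s(\sigma_k)},\qquad g^*=\sum_{k=1}^m\frac{s(\sigma_k)\,\pi_k}{v-s(\sigma_k)},\qquad \pi_k=\prod_{i=k}^{m-1}\frac{v-\beta(\sigma_i)}{v-s(\sigma_{i+1})}. \tag{7}$$

**Proof:** The left side of (4) is strictly increasing in $\sigma_k$, strictly decreasing in $\sigma_{k-1}$, and nondecreasing in $X$, strictly so for $k=1$. Hence every $\sigma_k$ with $k\ge1$ is strictly decreasing in $X$. The first regularity condition therefore excludes finitely many $X$.

If $z_k=0$, then $X=h(\sigma_{k-1}+\tau-\theta)-U(\sigma_{k-1})$. The right side is nonincreasing in $X$, so there is at most one such $X$ for each $k$.

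A tie in (5) at $t=C$ means $U(\sigma_j)-U(\sigma_j-\tau)+h\sigma_j=hC$. The left side is strictly increasing in $\sigma_j$, so there is at most one such $X$ for each $j$.

At a regular $X$, differentiating (4) gives $d\sigma_0=0$ and
$$(v-s(\sigma_k))\,d\sigma_k=(v-\beta(\sigma_{k-1}))\,d\sigma_{k-1}-dX-s(\sigma_k)\,d\theta,\qquad 1\le k\le m. \tag{8}$$
Thus $d\sigma_m=-g\,dX-g^*d\theta$, and $d\sigma_k=d\sigma_m$ for $k\ge m$. Finally, (5) gives $dR^+=-\zeta\,d\sigma_m$. $\blacksquare$

Relations like (8) for a single burst appear in Lemma 2 of Chen and Cassandras (2017) and in equation (37) of Y. Chen and Cassandras (2023). To evaluate their composition over a cycle, we use the classical bounded distortion argument of Denjoy.

**Lemma 3.** Assume (A1)–(A2). For fixed $\xi$, the quantities $e,G,G^*$ are Lipschitz in $W$, uniformly in $\xi$. At a regular $X$,
$$g=G+O(\tau),\qquad g^*=G^*+O(\tau),\qquad \min\{|\zeta-a|,\ |\zeta-a+h|\}=O(\tau), \tag{9}$$
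and the cycle cost $c=\int_0^Cy(t)\,dt$ is differentiable in $(R,\theta)$, with
$$\ell:=\frac{\partial c}{\partial R}=e+O(\tau),\qquad b:=\frac{\partial c}{\partial\theta}=h(e-\theta)+O(\tau). \tag{10}$$

**Proof:** We have $\bar x\ge\underline\alpha p$ on $[q,\theta]$. Wherever $\bar x<\underline\alpha p$, its slope is at most a fixed negative number. If $h_1<h$, that number is $h_1-h$. If $h_1=h$, it is $\bar\alpha-h$, since $\bar x$ cannot decrease until queue 1 is empty. Hence $e$ is Lipschitz in $W$, and by (3) so are $G$ and $G^*$.

Next, $z_k=\bar x(\sigma_k)+O(\tau)$ and $z_m>0\ge z_{m+1}=z_m+O(\tau)$. Consequently $z_m=O(\tau)$ and $\sigma_m=e+O(\tau)$.

Let $\Delta_k=\sigma_k-\sigma_{k-1}$, so that $v\Delta_k=L-z_k$ for $k\le m$. Let $\bar\beta_k$ and $\bar s_k$ be the averages of $\beta$ and $s$ over $[\sigma_{k-1},\sigma_k]$. Subtracting consecutive instances of (4) gives
$$\frac{\Delta_{i+1}}{\Delta_i}=\frac{v-\bar\beta_i}{v-\bar s_{i+1}},\qquad 1\le i<m.$$
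Replacing the point values in $\pi_k$ by these averages changes $\log\pi_k$ by at most the sum of the total variations of $\beta$ and $s$, divided by $v-h$. This is $O(\tau)$ by (A1). The resulting product telescopes, so
$$\frac{\pi_k}{v-s(\sigma_k)}=(1+O(\tau))\frac{\Delta_m}{v\Delta_k}=(1+O(\tau))\frac{L\,\Delta_k}{(L-\bar x(\sigma_k))^2}.$$
Up to $O(\tau)$, the sums (7) are thus Riemann sums of mesh at most $\tau$ for the integrals (3). The statement about $\zeta$ follows from the Lipschitz property of $\alpha$ near $C$. This proves (9).

For all but finitely many $t$, the function $y(t)$ is differentiable in $(R,\theta)$. By Lemma 1 we may therefore differentiate $c$ under the integral. Until queue 2 first empties, at time $e+O(\tau)$, we have $dy=dR+s(t)\,d\theta$. This yields the main terms of (10).

The remaining time before $\sigma_{m+1}$ and the interval $[\sigma_j,C]$ contribute $O(\tau)$. On a full interval $[\sigma_k,\sigma_{k+1}]$ with $m<k<j$, the second term of (5) is active for $\bar\beta_k\tau/h$ time units. The integral of $dy$ over this interval is therefore
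$$\tau\Big[\frac{\bar\beta_k}{h}\big(\bar\beta_k-\beta(\sigma_{k-1})\big)+\Big(1-\frac{\bar\beta_k}{h}\Big)\big(\bar\beta_k-\beta(\sigma_k)\big)\Big]d\sigma_m.$$
The bracket is bounded in modulus by the variation of $\beta$ on $[\sigma_{k-1},\sigma_k]$. These terms also sum to $O(\tau)$. $\blacksquare$

**Theorem 1.** Assume (A1)–(A2). Let $\underline G$ be the gain of the constant path $\underline\alpha$, and suppose that
$$\lambda=\min\{\underline\alpha,\ h-\bar\alpha\}\,\underline G>1.$$
For all sufficiently small $\tau>0$ and every arrival path, $R_n\mapsto R_{n+1}$ is a continuous, piecewise $C^1$ map of $[0,\bar\alpha\tau]$ into itself whose slopes have modulus at least $\lambda-\kappa\tau>1$. If $\alpha$ is constant, this map has an absolutely continuous invariant probability measure, and $\{R_n\}$ converges to a periodic orbit for only countably many $R_0$.

**Proof:** Both $W$ and $U(t)=\min\{h_1(t-q),\int_p^t\alpha\}$ are nondecreasing in the arrival path. Hence so are $\bar x$, $e$ and $G$, which gives $G\ge\underline G$. Since $|\zeta|\ge\min\{\underline\alpha,h-\bar\alpha\}$, the first claim follows from Lemmas 1–3.

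For constant $\alpha$, the map is the same in every cycle and has finitely many affine pieces. Lasota and Yorke (1973) proved that a piecewise $C^2$ interval map whose derivative has modulus bounded below by a constant greater than one has an absolutely continuous invariant probability measure.

Every iterate of our map is expanding on both sides of each of its fixed points. An orbit can therefore converge to a periodic orbit only by landing on it. Each iterate is finite-to-one and has finitely many fixed points, so only countably many initial states do this. $\blacksquare$

This is the sense in which the model is chaotic. The range of $R_n$ shrinks with $\tau$, but the expansion factor does not.

### 4.2 Cost Function Derivatives

Primes denote total derivatives with respect to $\theta$, and a subscript $n$ refers to cycle $n$. When all cycles are regular, (6) and (10) give
$$R_0'=0,\qquad R_{n+1}'=\zeta_n(g_nR_n'+g_n^*),\qquad TF'=\sum_{n=0}^{N-1}(\ell_nR_n'+b_n). \tag{11}$$
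Let $E_R$ denote expectation over one cycle that starts from $R$. The multiplier $M$ is the derivative of a function of size $O(\tau)$. The next lemma uses this to show that it averages to almost zero.

**Lemma 4.** Assume (A1)–(A3). Let $f$ be measurable on $[0,\bar\alpha\tau]$ with $|f|\le1$. Let $\phi(W,\xi)$ be bounded and Lipschitz in $W$, with fixed constants. Then, uniformly in $f$ and in $R,\tilde R\in[0,\bar\alpha\tau]$,
$$E_R[\zeta\phi f(R^+)]=O(\tau), \tag{12}$$
$$E_R[\zeta^2\phi]=E[a(h-a)\phi]+O(\tau), \tag{13}$$
$$E_R[f(R^+)]-E_{\tilde R}[f(R^+)]=O(\tau). \tag{14}$$

**Proof:** By (9), $\zeta\phi=M\phi/G+O(\tau)$. Fix $\xi$ and let $\Phi(r)=\int_0^rf$. As a function of $W$, $R^+$ is continuous and piecewise $C^1$ with nonzero derivative $M$. Thus $\Phi(R^+)$ is Lipschitz, is bounded in modulus by $\bar\alpha\tau$, and has derivative $Mf(R^+)$ almost everywhere. Integration by parts gives
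$$\Big|\int Mf(R^+)\frac{\phi\rho}{G}\,dW\Big|\le\bar\alpha\tau\,\mathrm{TV}\Big(\frac{\phi\rho}{G}\Big),$$
where the total variation is taken on $\mathbb R$. It is bounded by (A3) and Lemma 3. Averaging over $\xi$ proves (12).

By (9), $(\zeta-a)(\zeta-a+h)=O(\tau)$, that is,
$$\zeta^2=a(h-a)+(2a-h)\zeta+O(\tau).$$
Applying (12) to $(2a-h)\phi$ proves (13).

For fixed $\xi$, $R^+$ depends on $R$ and $W$ only through $R+W$. Translating $\rho$ by $R-\tilde R$ changes it by at most $\Lambda\bar\alpha\tau$ in $L^1$. This proves (14). $\blacksquare$

The threshold is expressed through
$$\mu=E\big[a(h-a)G^2\big],\qquad \Gamma_N(x)=\frac1{N^2}\sum_{i=0}^{N-2}(N-1-i)\,x^i. \tag{15}$$

**Theorem 2.** Assume (A1)–(A3). Then $F'$ exists almost surely and $H'=E[F']$. There are constants $\kappa,\tau_0>0$ such that, for $0<\tau\le\tau_0$ and all $N\ge2$,
$$\Big|H'-\frac hC E[e-\theta]\Big|\le\kappa\tau, \tag{16}$$
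$$\kappa^{-1}\Gamma_N(\mu-\kappa\tau)\le\operatorname{Var}F'\le\kappa\,\Gamma_N(\mu+\kappa\tau). \tag{17}$$
In particular, for every sufficiently small $\tau>0$:

$(i)$ if $\mu<1$, the variance has order $1/N$;

$(ii)$ if $\mu>1$, the variance grows exponentially, and all limit points of $(\operatorname{Var}F')^{1/N}$ lie within $\kappa\tau$ of $\mu$.

**Proof:** Let $\mathcal F_n$ be generated by cycles $0,\dots,n-1$. Given $\mathcal F_n$ and $\xi_n$, the variable $X_n$ has a density. By Lemma 2, all cycles are almost surely regular. By Lemma 1, $F$ is Lipschitz near $\theta$ with a deterministic constant. Dominated convergence gives $H'=E[F']$.

**(1)** *Moments of the state derivative.* Let $d_n=\sup_{|f|\le1}|E[f(R_n)R_n']|$. By (9) and (12), the functions $R\mapsto E_R[\zeta gf(R^+)]$ and $R\mapsto E_R[\zeta g^*f(R^+)]$ are uniformly $O(\tau)$. Conditioning (11) on $\mathcal F_n$ gives $d_{n+1}\le\kappa\tau(d_n+1)$. Since $d_0=0$, we obtain $E[R_n']=O(\tau)$ uniformly in $n$.

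Let $u_n=E[(R_n')^2]$ and $\nu=E[a(h-a)(G^*)^2]>0$. Square (11), condition on $\mathcal F_n$, and apply (9) and (13). The term linear in $R_n'$ is controlled by the preceding estimate, so
$$u_{n+1}=\mu u_n+\nu+O(\tau)(1+u_n).$$
For small $\tau$ this implies $1+u_n\le\kappa u_{n+1}$ and
$$\frac\nu2\sum_{i=0}^{n-1}(\mu-\kappa\tau)^i\le u_n\le2\nu\sum_{i=0}^{n-1}(\mu+\kappa\tau)^i. \tag{18}$$

**(2)** *Mean of the cost derivative.* Define
$$V_n=E\Big[\sum_{k=n}^{N-1}(\ell_kR_k'+b_k)\,\Big|\,\mathcal F_n\Big].$$
Backward induction gives $V_n=A_n(R_n)R_n'+B_n(R_n)$, where $A_N=B_N=0$ and
$$A_n(R)=E_R[\ell+\zeta gA_{n+1}(R^+)],$$
$$B_n(R)=E_R[b+\zeta g^*A_{n+1}(R^+)+B_{n+1}(R^+)].$$
Write $\bar e=E[e]$. By (9), (10) and (12), $\|A_n-\bar e\|_\infty\le\kappa\tau(1+\|A_{n+1}\|_\infty)$. Hence, for all $n<N$,
$$A_n=\bar e+O(\tau),\qquad B_n(R)=h(\bar e-\theta)+E_R[B_{n+1}(R^+)]+O(\tau). \tag{19}$$
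Iterating gives $TH'=B_0(R_0)=N[h(\bar e-\theta)+O(\tau)]$, which is (16).

Let $\operatorname{osc}$ denote supremum minus infimum. By (14) and (19), $\operatorname{osc}B_n\le\kappa\tau(1+\operatorname{osc}B_{n+1})$. Thus $\operatorname{osc}B_n=O(\tau)$ for all $n$.

**(3)** *Variance of the cost derivative.* The variables
$$D_n=\ell_nR_n'+b_n+V_{n+1}-V_n,\qquad 0\le n<N,$$
are martingale differences with sum $T(F'-H')$. For $n\le N-2$, (10), (19) and the oscillation bound give
$$D_n=(e_n-\bar e)(R_n'+h)+\bar eR_{n+1}'+O(\tau)(1+|R_n'|). \tag{20}$$
For $n=N-1$ the term $\bar eR_{n+1}'$ is absent. In both cases $E[D_n^2]\le\kappa(1+u_n)$.

By (12),
$$E[(e_n-\bar e)R_{n+1}'\mid\mathcal F_n]=O(\tau)(1+|R_n'|).$$
The first two terms of (20) are thus almost orthogonal. For $n\le N-2$ and small $\tau$,
$$E[D_n^2]\ge\bar e^{\,2}u_{n+1}-\kappa\tau(1+u_n)\ge\tfrac12\bar e^{\,2}u_{n+1}.$$
Since $u_n\ge\nu/2$ for $n\ge1$, the sum $T^2\operatorname{Var}F'=\sum_nE[D_n^2]$ lies between constant multiples of $\sum_{n=1}^{N-1}u_n$. Substituting (18) proves (17). Statements $(i)$ and $(ii)$ follow from the definition of $\Gamma_N$. $\blacksquare$

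The IPA estimator of the delay-free model is $\frac hT\sum_n(e_n-\theta)$, an average of bounded i.i.d. terms. By (16), it estimates the gradient of the *delayed* model with mean squared error $O(1/N+\tau^2)$. When $\mu>1$ and the delay is small, the exact IPA estimator removes a bias of at most $\kappa\tau$ at the price of exponential variance.

### 4.3 Lower Bounds for Other Estimators

We next show that this price cannot be avoided by a method that retains the distribution-free guarantee of IPA. An *estimator* may be any measurable function of the arrival data. It may, for instance, replay the system at other values of $\theta$.

Let $P$ be a law satisfying (A1)–(A3), and let $\mathcal V=\operatorname{Var}_PF'$. If $Q\ll P$, all cycles remain almost surely regular under $Q$. The first paragraph of the proof of Theorem 2 then shows that the gradient under $Q$ is $H_Q'=E_Q[F']$. We combine this with two standard tools: completeness (Lehmann and Scheffé (1950)) and Le Cam's two-point method (Tsybakov (2009), Chapter 2).

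**Theorem 3.** Assume that $P$ satisfies (A1)–(A3).

$(i)$ Fix $\eta\in(0,1)$. Suppose that an integrable estimator based on one sample path is unbiased under every law with independent cycles whose cycle laws have densities in $[1-\eta,1+\eta]$ relative to those of $P$. Then it equals $F'$ almost surely, so its variance under $P$ is $\mathcal V$.

$(ii)$ Let $0<\delta\le\sqrt{\mathcal V}/5$. There is a law $Q\ll P$, possibly with dependent cycles, with the following property. If an estimator based on $n_0$ independent sample paths is within $\delta$ of the gradient with probability at least $2/3$ under both $P$ and $Q$, then
$$n_0\ge\frac{\mathcal V}{50\,\delta^2}.$$

If $\mu>1$ and $\tau$ is sufficiently small, then $\mathcal V$ is exponential in $N$.

**Proof:** $(i)$ Let $D$ be the estimator minus $F'$. For each $n$, let $I_n$ be the indicator of an event of positive probability determined by cycle $n$. Unbiasedness gives
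$$E_P\Big[D\prod_{n=0}^{N-1}\big(1+t_n(I_n-E_PI_n)\big)\Big]=0$$
whenever all $|t_n|\le\eta$. The left side is a polynomial in the $t_n$, so it vanishes identically. Taking $t_n=1/E_PI_n$ gives $E_P[D\prod_nI_n]=0$. Product events are closed under intersection and generate $\mathcal F_N$, so $D=0$ almost surely.

$(ii)$ Let $Z$ be whichever of the positive and negative parts of $F'-H_P'$ has the larger second moment. Then $Z\ge0$ and $E_PZ^2\ge\mathcal V/2$. Define
$$\frac{dQ}{dP}=1+\frac{3\delta\,(Z-E_PZ)}{E_PZ^2}.$$
This density is nonnegative because $3\delta E_PZ/E_PZ^2\le3\delta\sqrt{2/\mathcal V}<1$. It satisfies
$$|H_Q'-H_P'|=3\delta,\qquad \chi^2:=E_P\Big[\Big(\frac{dQ}{dP}-1\Big)^2\Big]\le\frac{18\delta^2}{\mathcal V}.$$
The two success events are disjoint. Hence the total variation distance between the laws of $n_0$ paths is at least $1/3$. By the Cauchy–Schwarz inequality, it is at most $\frac12\sqrt{(1+\chi^2)^{n_0}-1}$. Thus $n_0\chi^2\ge\log(13/9)>0.36$, which gives the bound.

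The last statement is Theorem 2$(ii)$. $\blacksquare$

Under $P$, averaging $\lceil3\mathcal V/\delta^2\rceil$ IPA estimates achieves the accuracy in $(ii)$, by Chebyshev's inequality. The law $Q$ need not satisfy (A3), so $(ii)$ does not conflict with the accuracy of the delay-free estimator under that assumption.

## 5. EXAMPLES

**1. The Flow Rates of Chen and Cassandras.** Take their values $\alpha=0.41$, $h_1=1.2$, $h=1.3$ and $L=35$. We choose $p=2$, $q=34$, $\theta=50$ and $C=80$. The four GREEN lengths are then $(48,30,32,50)$, within their range $[10,50]$, and (2) holds for small $\tau$.

The path $\bar x$ is piecewise linear through the points
$$(34,\,0.82),\quad(50,\,20.02),\quad(50.608,\,19.959),\quad(73.034,\,0),$$
where the last two are rounded. A segment of duration $d$ from height $x$ to height $\tilde x$ contributes $Ld/[(L-x)(L-\tilde x)]$ to $G$. Therefore
$$G\approx1.094+0.094+1.491=2.679.$$
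As $\tau\to0$, the slopes of the cycle map tend to $0.41G\approx1.10$ and $-0.89G\approx-2.38$. By Theorem 1, the system is chaotic for every sufficiently small delay, although the queue occupies less than 60% of the road.

Now let the rate be random, satisfy (A1) and (A3), and lie in a narrow interval around $0.41$. By the monotonicity of $G$, the value of $\mu$ is close to $0.41\cdot0.89\,G^2\approx2.62$. With their other road length, $L=100$, the same calculation gives $G\approx0.49$ and $\mu\approx0.09$. Both cases of Theorem 2 thus occur at these flow rates.

**2. An Explicit Range of Delays.** Let
$$h_1=h=1,\quad 0.4\le\alpha(t)\le0.5,\quad L=12,\quad p=20,\quad q=\theta=65,\quad C=140.$$
Then (2) holds for every $v\ge4$, that is, for $0<\tau\le3$.

**Proposition 1.** In this system, assume (A1).

$(i)$ For every $v\ge4$, every regular cycle has $|M|\ge3$. On each path with regular cycles, $|R_n'|\ge(3^n+3)/2$ for all $n\ge1$.

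$(ii)$ If (A3) also holds and $\tau$ is sufficiently small, then for all $N\ge5$,
$$H'>0.3,\qquad |F'|\ge 3^N/T\ \text{ almost surely},\qquad \big|P(F'<0)-\tfrac12\big|\le2\cdot4^{-N}.$$

**Proof:** $(i)$ Here $s(\sigma_k)=1$ for $k\ge1$ and $\beta\le1$. By (7), $\pi_k\ge1$ and $g^*=g\ge m/(v-1)$.

Queue 1 holds at least $18$ at time $q$ and drains at net rate at most $0.6$. Hence $\beta=1$ on $(q,q+30)$. As long as $\sigma_{k-1}\le q+30$, we have $z_k=X-\Delta_k>0$, and (4) gives $(v-1)\Delta_k=12-X\le4$. It follows that $m\ge30(v-1)/4$ and $g\ge7.5$. Since $|\zeta|\ge0.4$, we obtain $|M|\ge3$.

Equation (11) now reads $R_{n+1}'=M_n(R_n'+1)$. Thus $|R_1'|\ge3$ and
$$|R_{n+1}'|-\tfrac32\ge3\big(|R_n'|-\tfrac32\big), \tag{21}$$
which proves $(i)$.

$(ii)$ Queue 1 is empty at time $e$, so $\int_0^e\alpha=e-65$ and $65/0.6\le e\le130$. For small $\tau$, (16) gives $H'>0.3$, while (10) gives $108\le\ell_n\le131$ and $|b_n|\le66$.

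By (21), $\sum_{n\le N-2}|R_n'|\le\frac12|R_{N-1}'|+\frac32N$. The last term of the sum in (11) therefore dominates. For $N\ge5$,
$$\operatorname{sign}(R_{N-1}')\,TF'\ge42|R_{N-1}'|-263N\ge7\cdot3^N-263N\ge3^N.$$
Since $|R_n'|\ge3$ for $n\ge1$, adding $1$ does not change its sign. Hence
$$\operatorname{sign}F'=\prod_{n=0}^{N-2}\operatorname{sign}\zeta_n.$$

By (9), $\operatorname{sign}\zeta=1-2a+2\zeta+O(\tau)$. For $|f|\le1$, (12) then gives
$$\big|E_R[\operatorname{sign}(\zeta)f(R^+)]\big|\le0.2+O(\tau)\le\tfrac14.$$
Conditioning successively from the last factor to the first yields $|E[\operatorname{sign}F']|\le4^{1-N}$, which is the final claim. $\blacksquare$

Under the hypotheses of $(ii)$, five cycles suffice for the unbiased IPA estimate to point in the wrong direction with probability above $0.498$.

## 6. CONCLUSIONS AND FUTURE WORK

We have shown that, in the SFM with delays and the joining conventions of Section 2, unbiasedness of IPA cannot in general be supplemented by a variance bound polynomial in the horizon. This is so even for two undersaturated intersections and an arbitrarily small delay. Under (A1)–(A3), the boundary in the small-delay limit is $E[a(h-a)G^2]=1$. It can be computed from delay-free trajectories, and no other distribution-free unbiased estimator moves it.

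The mechanism relies on whole bursts joining at once and on each joining event starting the next burst. Our results therefore make no claim about models with gradual joining, or about the vehicle-level simulations of Chen and Cassandras (2017). The critical case $\mu=1$, the exact threshold at a fixed positive delay, and the effect of a positive joining tolerance remain open.
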